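# Near-Optimal Stochastic Proximal Optimization for Every Hessian Dissimilarity Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

The communication cost of stochastic proximal methods is usually expressed through one number, the Hessian dissimilarity $\delta$ of the $n$ clients. For a $\mu$-strongly convex objective $f$, the optimal bound in terms of this number is $\widetilde O(n+n^{3/4}\sqrt{\delta/\mu})$. We show that, up to logarithms, only the dissimilarity along directions of low curvature matters. Let $\delta_\omega\le\delta$ be the dissimilarity that remains after applying the proximity operator of $f/\omega$. For convex clients, which need be neither quadratic nor smooth, we give a method that uses
$$\widetilde O\Big(\inf_{\omega\ge\mu}\frac{n\omega+\sqrt n\,\delta_\omega}{\sqrt{\mu\omega}}\Big)$$
communications and needs to know only $\mu$ and $\delta$. For every profile $\omega\mapsto\delta_\omega$, this bound is optimal among span methods up to logarithms. It contains the optimal rates under Hessian similarity and under smoothness. On problems such as kernel learning under smooth covariate shift, it is polylogarithmic in $\delta/\mu$. We also prove that this guarantee is out of reach for methods that use a constant stepsize or take proximal steps at one node only.

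## 1 INTRODUCTION

Many machine learning models are trained on data held by separate devices or institutions, and communication is then the main cost of training. The usual formulation is
$$\min_{x\in\mathcal H}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$
where $f_i$ is the loss of client $i$, $n\ge2$, and $\mathcal H$ is $\mathbb R^d$ or any real Hilbert space. One *communication* is a request to one client for either $\nabla f_i(x)$ or
$$\operatorname{prox}_{\gamma f_i}(x):=\arg\min_y\Big\{f_i(y)+\frac1{2\gamma}\|y-x\|^2\Big\}.$$

To measure how the clients differ, put $\psi_i:=f_i-f$ and
$$\mathcal D(x,y):=\Big(\frac1n\sum_{i=1}^n\|\nabla\psi_i(x)-\nabla\psi_i(y)\|^2\Big)^{1/2}.$$
We use two standard assumptions.

**Assumption 1 (Hessian similarity).** There is a constant $\delta$ with $\mathcal D(x,y)\le\delta\|x-y\|$ for all $x,y$.

**Assumption 2 (Strong convexity).** Each $f_i$ is convex and differentiable, and $f$ is $\mu$-strongly convex with $\mu>0$.

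Let $x_*$ be the minimizer of $f$. Enlarging $\delta$ if necessary, we assume $\kappa:=\delta/\mu\ge1$. No gradient is assumed to be Lipschitz.

For strongly convex clients, Khaled and Jin (2023) proved that the loopless stochastic variance reduced proximal point method (L-SVRP) needs $\widetilde O(n+\kappa^2)$ communications. Gasanov and Richtárik (2024) studied the high dissimilarity regime $\kappa\ge n$ and obtained $\widetilde O(n\kappa)$. The best bound for any method is $\widetilde O(n+n^{3/4}\sqrt\kappa)$, and it is optimal in the worst case (Lin et al., 2023). These results suggest that high dissimilarity must be expensive.

However, $\delta$ does not record where the clients disagree. The following refinement does.

**Definition 1.** The *dissimilarity profile* of problem (1) is
$$\delta_\omega:=\sup_{x\ne y}\frac{\mathcal D(x,y)}{\|x-y+\omega^{-1}(\nabla f(x)-\nabla f(y))\|},\qquad\omega>0.\tag{2}$$

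Equivalently, $\delta_\omega$ is the best constant in
$$\mathcal D\big(\operatorname{prox}_{f/\omega}(x),\operatorname{prox}_{f/\omega}(y)\big)\le\delta_\omega\|x-y\|.$$
Since $\nabla f$ is monotone, $\delta_\omega$ is nondecreasing in $\omega$ and is at most $\delta$. For quadratics whose Hessians $\mathbf A_i$ have mean $\mathbf A$,
$$\delta_\omega^2=\Big\|(\mathbf I+\mathbf A/\omega)^{-1}\Big[\frac1n\sum_i(\mathbf A_i-\mathbf A)^2\Big](\mathbf I+\mathbf A/\omega)^{-1}\Big\|.$$
Thus $\delta_\omega$ discounts the directions in which the curvature of $f$ exceeds $\omega$. Our results are stated in terms of
$$\mathcal C(\omega):=\frac{n\omega+\sqrt n\,\delta_\omega}{\sqrt{\mu\omega}},\qquad\mathcal C:=\inf_{\omega\ge\mu}\mathcal C(\omega).\tag{3}$$

### 1.1 Contributions

1. Under Assumptions 1 and 2 alone, we give a multiscale method, M-SVRP, that solves (1) with $\widetilde O(\mathcal C)$ expected communications (Theorem 2). The constant $\delta$ enters only through logarithms, and the method does not need to know the profile.
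2. For every profile, we prove that span methods need $\Omega(\mathcal C)$ communications in the worst case (Theorem 3).
3. We construct problems with $\mathcal C\le2n$ on which methods with a constant stepsize, or with proximal steps at a single node, need a power of $\kappa$ communications. This covers L-SVRP and the worst-case optimal method of Lin et al. (2023). We also show that a factor $\log\kappa$ is unavoidable for span methods (Theorem 4).

The table lists special cases, proved in Propositions 1 and 2. The first two rows recover known optimal rates up to logarithms. The last two contain no power of $\kappa$.

| Structure of the problem | Bound on $\delta_\omega$ | Bound on $\mathcal C$, up to a constant |
|---|---|---|
| None | $\delta$ | $n+n^{3/4}\sqrt\kappa$ |
| Each $f_i$ is $L$-smooth | $\sqrt{L\omega}/2$ | $n+\sqrt{nL/\mu}$ |
| Relative similarity, see (8) | $\beta\omega+\rho$ | $n+\sqrt n\beta+\sqrt{n(\sqrt n+\beta)\rho/\mu}$ |
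| All $f_i$ separable in one unknown orthonormal basis | $\sqrt n\,\omega$ | $n$ |
| Kernel learning with covariate shift of size $\beta$ | $\beta\omega$ | $n+\sqrt n\beta$ |

Section 2 reviews the ideas we build on and states the method. Section 3 analyzes it, and Section 4 gives the lower bounds.

## 2 THE ROLE OF CONTROL VARIATES AND STEPSIZE SCALES IN PROXIMAL OPTIMIZATION

### 2.1 Stochastic Variance Reduced Proximal Point

L-SVRP samples a client $i$ and computes
$$x^+=\operatorname{prox}_{\gamma f_i}\big(x+\gamma\nabla\psi_i(w)\big),\tag{4}$$
where the reference point $w$ is refreshed occasionally. The control variates $\nabla\psi_i(w)$ stand in for the unknown vectors $\nabla\psi_i(x_*)$, with error $\mathcal D(w,x_*)$. Existing analyses bound such errors by $\delta$ times a distance, which is how powers of $\kappa$ arise.

Point-SAGA (Defazio, 2016) instead updates one control variate after each proximal step. Condat et al. (2025) proved that, with decreasing stepsizes, its squared error is $O(1/K^2)$ after $K$ steps under strong convexity alone. Our Lemma 2 is a version of their result.

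### 2.2 Acceleration and Its Limits

Similarity was first exploited by DANE (Shamir et al., 2014). Under full participation, the optimal number of rounds is of order $\sqrt\kappa$ (Arjevani and Shamir, 2015; Kovalev et al., 2022). With client sampling, Catalyzed SVRP (Khaled and Jin, 2023) and AccSVRS (Lin et al., 2023) attain $\widetilde O(n+n^{3/4}\sqrt\kappa)$ communications. Wang (2026) treats rounds with capped participation, again with bounds polynomial in $\kappa$.

In AccSVRS, only one node takes proximal steps. For smooth sums, Woodworth and Srebro (2016) showed that proximal oracles do not improve the worst-case rate $n+\sqrt{nL/\mu}$. So neither worst-case theory shows a benefit from proximal steps at all clients.

### 2.3 Sweeping the Stepsize

Geometric sequences of stepsizes are classical in the alternating direction implicit (ADI) method. For two commuting positive definite matrices, they give an iteration count logarithmic in the condition number (Peaceman and Rachford, 1955; Wachspress, 1962). That analysis relies on simultaneous diagonalization.

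In stochastic optimization, Allen-Zhu (2018) used a doubling regularization parameter to make gradients small. Davis and Drusvyatskiy (2018) and Foster et al. (2019) developed this idea further. We borrow the doubling, but regularize only around the latest point.

### 2.4 Variance Reduced and Multiscale

Define the *relative dissimilarity*
$$\theta:=\sup_{x\ne y}\frac{\mathcal D(x,y)}{\|\nabla f(x)-\nabla f(y)\|}\le\frac{2\delta_\mu}{\mu}.\tag{5}$$
The inequality follows from (2) and $\mu\|x-y\|\le\|\nabla f(x)-\nabla f(y)\|$. Our method rests on three observations.

1. If $\nabla f(w)$ is small, then the control variates are accurate, because $\mathcal D(w,x_*)\le\theta\|\nabla f(w)\|$.
2. Given accurate control variates, one sweep through all stepsize scales produces a point with an even smaller gradient.
3. Adding $\frac\omega2\|\cdot-y\|^2$ to every $f_i$ leaves each $\psi_i$ unchanged and makes $\theta$ exactly $\delta_\omega/\omega$.

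Set
$$J:=\lceil\log_2(16\sqrt n\,\kappa)\rceil,\qquad\lambda_j:=2^j\mu/16,$$
so that $\lambda_J\ge\sqrt n\,\delta$. Let
$$T(z):=\operatorname{prox}_{f_1/\lambda_J}\big(z+\nabla\psi_1(z)/\lambda_J\big),$$
which is step (4) with $x=w=z$.

> **Algorithm 1: Sweep$(w,K)$**
>
> 1. Collect all $\nabla f_i(w)$ and set $z_0=w$.
> 2. For $j=0,\dots,J-1$:
>    - Set $x^0=z_j$. For all $i$, set $h_i=f_i+\frac{\lambda_j}2\|\cdot-z_j\|^2$ and $u_i=\nabla\psi_i(w)$.
>    - For $k=0,\dots,K-1$, draw $i$ uniformly, put $\gamma_k=\frac2{\lambda_j(k+1)}$ and $\bar u=\frac1n\sum_lu_l$, and update
> $$x^{k+1}=\operatorname{prox}_{\gamma_kh_i}\big(x^k+\gamma_k(u_i-\bar u)\big),\qquad u_i\leftarrow u_i-\bar u+\frac{x^k-x^{k+1}}{\gamma_k}.$$
>    - Set $z_{j+1}=x^K$.
> 3. Return $w^+=T(z_J)$.

A sweep costs $2n+1+KJ$ communications. The right value of $K$ depends on $\theta$, so we find it by doubling. The routine **Halve$(w)$** runs Sweep$(w,K)$ with fresh randomness for $K=K_0,2K_0,4K_0,\dots$, where $K_0=\lceil n/J\rceil$. It returns the first $w^+$ with $\|\nabla f(w^+)\|^2\le\frac12\|\nabla f(w)\|^2$.

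The outer loop is a standard accelerated inexact proximal point scheme (Monteiro and Svaiter, 2013; Lin et al., 2015; Kovalev et al., 2022).

> **Algorithm 2: M-SVRP$(x_0,\omega,\varepsilon)$**
>
> Set $\tau=\sqrt{\mu/\omega}$ and $w_0=v_0=T(x_0)$. For $t=0,1,\dots$:
>
> 1. Set $y_t=\frac{w_t+\tau v_t}{1+\tau}$, $F_i=f_i+\frac\omega2\|\cdot-y_t\|^2$ and $F=\frac1n\sum_iF_i$.
> 2. With the $F_i$ in place of the $f_i$, set $w=T(y_t)$ and repeat $w\leftarrow\text{Halve}(w)$ until
> $$\|\nabla F(w)\|\le\omega\|w-y_t\|.\tag{6}$$
> 3. Set $w_{t+1}=w$ and $v_{t+1}=\frac{v_t+\tau w-\tau\nabla f(w)/\mu}{1+\tau}$.
> 4. If $\|\nabla f(w)\|^2\le\mu^2\varepsilon$, return $w$.

## 3 THEORETICAL ANALYSIS

We first analyze one sweep. Without smoothness, we have no direct control of $\nabla f(z_j)$. Instead, we show that $z_j$ lies ever closer to some point with a small gradient. These points are
$$p_0:=x_*,\qquad p_{j+1}:=\operatorname{prox}_{f/\lambda_j}(z_j),$$
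and the Lyapunov function is
$$\Lambda_j:=\|\nabla f(p_j)\|^2+\lambda_j^2\|z_j-p_j\|^2.$$
Assumptions 1 and 2 hold throughout this section unless stated otherwise.

### 3.1 Bounding the First Term of the Lyapunov Function

The next lemma is the resolvent form of the regularization estimate for gradient flows (Brézis, 1973; Ambrosio et al., 2005, Chapter 4).

**Lemma 1.** Let $h$ be convex and differentiable, let $\lambda>0$, and let $q=\operatorname{prox}_{h/\lambda}(z)$. For every $p$,
$$\|\nabla h(q)\|^2\le\|\nabla h(p)\|^2+\lambda^2\|z-p\|^2.$$
In particular, $\|\nabla f(p_{j+1})\|^2\le\Lambda_j$.

*Proof.* Put $g=\nabla h(q)=\lambda(z-q)$ and $g'=\nabla h(p)$. By monotonicity,
$$0\le\lambda\langle g-g',q-p\rangle=\langle g-g',\lambda(z-p)-g\rangle.$$
Therefore
$$\begin{aligned}\|g\|^2-\|g'\|^2+\|g-g'\|^2&=2\langle g-g',g\rangle\le2\langle g-g',\lambda(z-p)\rangle\\&\le\|g-g'\|^2+\lambda^2\|z-p\|^2.\qquad\square\end{aligned}$$

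It is essential that $\|\nabla h(p)\|^2$ has coefficient one. Any larger constant would compound over the $J$ levels into a power of $\kappa$.

### 3.2 Bounding the Second Term of the Lyapunov Function

**Lemma 2.** Let $\eta:=32(1+n\theta^2)/K^2$. Conditionally on the history before level $j$,
$$\mathbb E\big[\lambda_{j+1}^2\|z_{j+1}-p_{j+1}\|^2\big]\le\eta\big(\|\nabla f(p_{j+1})\|^2+\|\nabla f(w)\|^2\big).$$

The proof is in Appendix B. The factor $\eta$ depends on neither $\lambda_j$ nor $\delta$, so the same $K$ serves at every level.

### 3.3 Combined Lyapunov Analysis

The map $T$ turns a bound on $\Lambda_J$ into a bound on a gradient that the method can compute.

**Lemma 3.** For all $z$ and $p$,
$$\|\nabla f(T(z))\|^2\le12\big(\|\nabla f(p)\|^2+\lambda_J^2\|z-p\|^2\big).$$
In particular,
$$\|\nabla f(T(z))\|^2\le4^{J-1}\mu^2\|z-x_*\|^2.\tag{7}$$

*Proof.* Let $h=f_1-\langle\nabla\psi_1(z),\cdot\rangle$, so that $q:=T(z)=\operatorname{prox}_{h/\lambda_J}(z)$. By Assumption 1, for every $x$,
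$$\|\nabla h(x)-\nabla f(x)\|=\|\nabla\psi_1(x)-\nabla\psi_1(z)\|\le\sqrt n\,\delta\|x-z\|\le\lambda_J\|x-z\|.$$
At $x=q$, the right side equals $\|\nabla h(q)\|$. Hence $\|\nabla f(q)\|\le2\|\nabla h(q)\|$. Lemma 1 and the same bound at $x=p$ give
$$\|\nabla h(q)\|^2\le2\|\nabla f(p)\|^2+3\lambda_J^2\|z-p\|^2.$$
This proves the first claim. For (7), take $p=x_*$. $\square$

**Theorem 1.** If $K\ge K_*:=72\sqrt{(1+n\theta^2)J}$, then the output of Algorithm 1 satisfies
$$\mathbb E\|\nabla f(w^+)\|^2\le\tfrac18\|\nabla f(w)\|^2.$$

*Proof.* Let $G=\|\nabla f(w)\|$. Lemmas 1 and 2 give
$$\mathbb E\Lambda_{j+1}+G^2\le(1+\eta)(\mathbb E\Lambda_j+G^2).$$
We have $\Lambda_0=(\mu/16)^2\|w-x_*\|^2\le G^2/256$ and $\eta J\le1/162$. Thus
$$\mathbb E\Lambda_J\le\big(e^{1/162+1/256}-1\big)G^2\le G^2/96.$$
Finally, $\|\nabla f(w^+)\|^2\le12\Lambda_J$ by Lemma 3. $\square$

### 3.4 Interpretation of Results

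Write $\ell_\varepsilon:=J+\log(1+\|x_0-x_*\|^2/\varepsilon)$. All constants hidden by $O(\cdot)$ are universal.

**Corollary 1.** One call of Halve uses
$$O\big(n+(1+\sqrt n\,\theta)J^{3/2}\big)$$
communications in expectation. Starting from $T(x_0)$, $O(\ell_\varepsilon)$ successive calls produce a point $w$ with $\|w-x_*\|^2\le\varepsilon$.

*Proof.* An attempt with parameter $K$, including its test, costs at most $3n+1+KJ\le5KJ$. Let $K'$ be the first value in the doubling sequence with $K'\ge K_*$. Then $K'\le\max\{K_0,2K_*\}$, and the attempts up to and including $K'$ cost at most $10K'J$.

By Theorem 1 and Markov's inequality, each attempt with $K\ge K'$ fails with probability at most $1/4$. The later attempts therefore have expected cost at most $\sum_{r\ge1}4^{-r}\cdot5\cdot2^rK'J=5K'J$. The second claim follows from (7) and strong convexity. $\square$

By (5), this already replaces $\delta$ with $\delta_\mu$, up to logarithms, in the unaccelerated rate $n+\sqrt n\,\delta/\mu$ of Lin et al. (2023). The outer loop gives our main result.

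**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\varepsilon>0$.

(a) For every $\omega\in[\mu,\delta]$, Algorithm 2 almost surely returns a point $w$ with $\|\nabla f(w)\|^2\le\mu^2\varepsilon$, and hence $\|w-x_*\|^2\le\varepsilon$. The expected number of communications is
$$O\big(\mathcal C(\omega)\,J^{5/2}\,\ell_\varepsilon\big).$$

(b) Run one copy of Algorithm 2 for each $\omega\in\{\mu,2\mu,4\mu,\dots\}\cap[\mu,\delta]$. Let the copies communicate in turn, and stop when one of them returns. This procedure does not use the profile, and its expected number of communications is
$$O\big(\mathcal C\,J^{7/2}\,\ell_\varepsilon\big).$$

The proof is in Appendix C. The convex case follows by regularization (Appendix D).

**Corollary 2.** Let Assumption 1 hold, let the $f_i$ be convex and differentiable, and let $f$ have a minimizer within a known distance $R$ of $x_0$. For $0<\varepsilon\le\delta R^2$, a point $w$ with $f(w)-\min f\le\varepsilon$ can be found with
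$$O\Big(\inf_{\omega\ge\varepsilon/R^2}\frac{(n\omega+\sqrt n\,\delta_\omega)R}{\sqrt{\varepsilon\omega}}\,\log^{9/2}\frac{n\delta R^2}{\varepsilon}\Big)$$
communications in expectation.

We next bound the profile for several classes of problems. The proofs are in Appendix E.

**Proposition 1.**

(a) Always, $\mathcal C\le n+2n^{3/4}\sqrt\kappa$.

(b) If $\mathcal D(x,y)^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle$ for all $x,y$, then $\delta_\omega\le\sqrt{L\omega}/2$ and $\mathcal C\le n+\frac12\sqrt{nL/\mu}$. This applies when each $f_i$ is $L$-smooth.

(c) If, for all $x,y$,
$$\mathcal D(x,y)\le\beta\|\nabla f(x)-\nabla f(y)\|+\rho\|x-y\|,\tag{8}$$
then $\delta_\omega\le\beta\omega+\rho$ and
$$\mathcal C\le2\Big(n+\sqrt n\beta+\sqrt{n(\sqrt n+\beta)\rho/\mu}\Big).$$

(d) Condition (8) holds with $\beta=\sqrt{n-1}$ if, for all $x,y$,
$$\frac1n\sum_{i\ne j}\langle\nabla f_i(x)-\nabla f_i(y),\nabla f_j(x)-\nabla f_j(y)\rangle\ge-\rho^2\|x-y\|^2.$$
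When $\rho=0$, this gives $\mathcal C\le2n$. One may take $\rho=0$ for commuting quadratics, and for arbitrary convex functions that are separable in a common orthonormal basis.

Part (d) says that only negative correlation between the clients' gradient increments can cost a power of $\kappa$. Differences in magnitude cannot.

The next example is a standard model of heterogeneous data. Let $\mathcal H$ be a separable reproducing kernel Hilbert space with kernel $k(a,a)\le1$, and let $P$ be a distribution of input–label pairs $(a,b)$. Client $i$ has the distribution $dP_i=r_i(a)\,dP$, where $\frac1n\sum_ir_i=1$.

Suppose that multiplication by $r_i-1$ is a bounded operator $M_i$ on $\mathcal H$, and put $\beta^2:=\frac1n\sum_i\|M_i\|^2$. For a Sobolev space of integer order $s$, it suffices that $r_i$ has bounded derivatives up to order $s$. Each $r_i$ may vanish on large regions.

**Proposition 2.**

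(a) Let $f_i(x)=\mathbb E_{P_i}\phi(x(a),b)+\frac\mu2\|x\|^2$. Suppose that $\phi(\cdot,b)$ is convex, that its derivative is Lipschitz uniformly in $b$, and that $\phi(0,b)$ and $\phi'(0,b)$ are integrable. Then $\delta_\omega\le\beta\omega$ and $\mathcal C\le n+\sqrt n\beta$.

(b) Let $\phi(u,b)=\frac12(u-b)^2$, and replace each $P_i$ by the empirical distribution of $m$ samples, all drawn independently. If $\mu\ge1/\sqrt{nm}$, then $\mathbb E\,\mathcal C\le2(n+\sqrt n\beta)$.

**Remark 1.** In (a), the Lipschitz constant of $\phi'$ affects only $J$. In (b), take $\mu=1/\sqrt{nm}$ and let $m$ grow. Unless all clients have the same covariance operator, $\delta$ stays bounded away from zero. The bounds $n^{3/4}\sqrt\kappa$ and $\sqrt{nL/\mu}$ then grow like $m^{1/4}$, while the bound of Theorem 2 is polylogarithmic in $m$.

**Remark 2.** Theorem 1 and Corollary 1 use convexity only through the monotonicity of gradients. They therefore hold, with resolvents in place of proximity operators, for continuous monotone operators whose mean is strongly monotone.

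## 4 LOWER BOUNDS

We now examine the tightness of Theorem 2. A *span method* starts from the subspace $V=\{0\}$. At each step it picks a client $i$ and a point $x\in V$. It then adds to $V$ either $\nabla f_i(x)$ or $\operatorname{prox}_{\gamma f_i}(x)$, for a stepsize $\gamma>0$ of its choice. Its output lies in $V$.

All choices may be adaptive and random, and may even use full knowledge of the problem. When started at zero, M-SVRP, L-SVRP, Point-SAGA and AccSVRS are span methods.

Let $N(\varepsilon)$ be the least number of communications in any run whose output satisfies $\|x-x_*\|^2\le\varepsilon\|x_*\|^2$. Below, $c_0$ and $\varepsilon_0$ are positive universal constants. All the hard problems consist of $\mu$-strongly convex quadratics on a Hilbert space.

**Theorem 3.** Let $n\ge2$ and $\mu>0$, and let $\Delta:[\mu,\infty)\to[0,\infty)$ be nondecreasing. Define $\mathcal C_\Delta$ by (3) with $\Delta(\omega)$ in place of $\delta_\omega$. There is a problem with $\delta_\omega\le\Delta(\omega)$ for all $\omega\ge\mu$ such that, for all $\varepsilon\le\varepsilon_0$,
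$$N(\varepsilon)\ge c_0\,\mathcal C_\Delta.$$
If $\mathcal C_\Delta\ge6n$, then moreover $N(\varepsilon)\ge c_0\,\mathcal C_\Delta\log(1/\varepsilon)$.

The next theorem shows that proximal steps at the clients, many different stepsizes, and some dependence on $\log\kappa$ are all necessary.

**Theorem 4.** Let $Q:=\kappa/\sqrt{2n}\ge2$ and $\varepsilon\le\varepsilon_0$. For each statement below, there is a problem that satisfies Assumptions 1 and 2, has $\delta_\omega\le\sqrt n\,\omega$ and hence $\mathcal C\le2n$, and makes the statement true.

(a) Among runs in which only client 1 takes proximal steps,
$$N(\varepsilon)\ge c_0\,n^{3/4}\sqrt\kappa\,\log(1/\varepsilon).$$

(b) Let $Q\ge4^{s+1}$ and $\varepsilon\le\varepsilon_0/(s+1)^2$. Among runs in which each client $i\ge2$ uses at most $s$ distinct stepsizes,
$$N(\varepsilon)\ge c_0\,n\,Q^{1/(4s+4)}\log(1/\varepsilon).$$

(c) Among all runs,
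$$N(\varepsilon)\ge c_0\,n\log Q\,\log(1/\varepsilon).$$

Both theorems are proved in Appendix F.

We have not determined the exact powers of the logarithms. On the class in Theorem 4, for fixed $n$ and high accuracy, part (c) and Corollary 1 place the power of $\log\kappa$ between $1$ and $3/2$. Our upper bounds assume exact proximal steps and one stored vector per client, and our lower bounds concern span methods only.

## A Auxiliary facts

**Fact 1.** If $\langle a,b\rangle\ge0$, then $\|a+tb\|$ is nondecreasing in $t\ge0$. In particular, $\|a+b\|\ge\max\{\|a\|,\|b\|\}$.

**Fact 2.** If $\bar a=\frac1n\sum_ia_i$, then $\frac1n\sum_i\|a_i-\bar a\|^2=\frac1n\sum_i\|a_i\|^2-\|\bar a\|^2$.

**Fact 3.** For convex differentiable $g$, we have $y=\operatorname{prox}_{\gamma g}(x)$ if and only if $y+\gamma\nabla g(y)=x$. Consequently, for $h=g+\frac\lambda2\|\cdot-z\|^2$,
$$\operatorname{prox}_{\gamma h}(x)=\operatorname{prox}_{\frac{\gamma}{1+\gamma\lambda}g}\Big(\frac{x+\gamma\lambda z}{1+\gamma\lambda}\Big).$$
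Each proximal step in Algorithms 1 and 2 is therefore one communication.

**Fact 4.** If $f$ is $\mu$-strongly convex, then
$$\frac\mu2\|x-x_*\|^2\le f(x)-f(x_*)\le\frac1{2\mu}\|\nabla f(x)\|^2.$$

## B Proof of Lemma 2

Write $\lambda=\lambda_j$ and $p=p_{j+1}$. Since $\lambda(z_j-p)=\nabla f(p)$, we have $\nabla h_i(p)=\nabla\psi_i(p)$. These vectors have mean zero. Before step $k$, put
$$d_i:=u_i-\nabla\psi_i(p),\qquad S_k:=\sum_{i=1}^n\|d_i\|^2.$$
Then $\bar d=\bar u$ and $S_0=n\mathcal D(w,p)^2$.

Let $i$ be the sampled client. By Fact 3, its updated variable is $\nabla h_i(x^{k+1})$. So its updated error is $d_i^+=\nabla h_i(x^{k+1})-\nabla h_i(p)$, and
$$x^{k+1}-p+\gamma_kd_i^+=x^k-p+\gamma_k(d_i-\bar d).$$

Since $h_i$ is $\lambda$-strongly convex, the squared norm of the left side is at least
$$(1+2\gamma_k\lambda)\|x^{k+1}-p\|^2+\gamma_k^2\|d_i^+\|^2.$$
By Fact 2, the squared norm of the right side has conditional mean at most $\|x^k-p\|^2+\gamma_k^2S_k/n$. Only one variable changes in the step, so
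$$\mathbb E_kS_{k+1}=S_k-S_k/n+\mathbb E_k\|d_i^+\|^2.$$
Combining these three relations gives
$$\frac{1+2\gamma_k\lambda}{\gamma_k^2}\,\mathbb E_k\|x^{k+1}-p\|^2+\mathbb E_kS_{k+1}\le\frac{\|x^k-p\|^2}{\gamma_k^2}+S_k.$$

The first coefficient equals $\frac{\lambda^2}4\big[(k+1)^2+4(k+1)\big]$, which is at least $\gamma_{k+1}^{-2}$. The inequality therefore telescopes to
$$\frac{\lambda^2(K+1)^2}4\,\mathbb E\|x^K-p\|^2\le\frac14\|\nabla f(p)\|^2+n\mathcal D(w,p)^2.$$
By (5), $\mathcal D(w,p)^2\le2\theta^2\big(\|\nabla f(p)\|^2+\|\nabla f(w)\|^2\big)$. Multiplying by $16/(K+1)^2$ and using $\lambda_{j+1}=2\lambda$ proves the lemma. $\square$

## C Proof of Theorem 2

**Cost of one outer iteration.** The functions $F_i$ satisfy Assumptions 1 and 2 with the same $\delta$ and $\mu$. By (2), their relative dissimilarity is $\delta_\omega/\omega$. Let $p$ minimize $F$. By (7), after $2J$ calls of Halve,
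$$\|\nabla F(w)\|\le\frac\omega2\|y_t-p\|\le\frac\omega2\|y_t-w\|+\frac12\|\nabla F(w)\|.$$
The last step uses the $\omega$-strong convexity of $F$. Thus (6) holds after at most $2J$ calls. By Corollary 1, the conditional expected cost of one outer iteration is
$$O\big((n+\sqrt n\,\delta_\omega/\omega)J^{5/2}\big).\tag{9}$$

**Contraction.** Define
$$\Phi_t:=f(w_t)-f(x_*)+\frac\mu2\|v_t-x_*\|^2,$$
and write $w=w_{t+1}$ and $g=\nabla f(w)$. Squaring (6) gives
$$\langle g,y_t-w\rangle\ge\frac{\|g\|^2}{2\omega}.\tag{10}$$

The point $v_{t+1}$ minimizes the quadratic
$$\Psi(u):=\frac\mu2\|u-v_t\|^2+\tau\langle g,u-w\rangle+\frac{\tau\mu}2\|u-w\|^2.$$
Dropping the last term before minimizing, and using $\tau^2/\mu=1/\omega$, we get
$$\Psi(v_{t+1})\ge\tau\langle g,v_t-w\rangle-\frac{\|g\|^2}{2\omega}.$$
By strong convexity of $f$,
$$\Psi(v_{t+1})+\frac{(1+\tau)\mu}2\|v_{t+1}-x_*\|^2=\Psi(x_*)\le\frac\mu2\|v_t-x_*\|^2-\tau\big(f(w)-f(x_*)\big).$$
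Combine these two bounds with $f(w_t)\ge f(w)+\langle g,w_t-w\rangle$. Since $w_t+\tau v_t=(1+\tau)y_t$, the result is
$$\Phi_t\ge(1+\tau)\Phi_{t+1}+(1+\tau)\langle g,y_t-w\rangle-\frac{\|g\|^2}{2\omega}.$$
By (10), $\Phi_{t+1}\le\Phi_t/(1+\tau)$ on every sample path.

**Termination.** Fact 4 and (7) give $\Phi_0\le4^{J-1}\mu\|x_0-x_*\|^2$. The points $w_t$, $v_t$ and $w_{t+1}$ lie within $\sqrt{2\Phi_t/\mu}$ of $x_*$, and hence so does $y_t$. By (10) and $\omega\le2^J\mu$,
$$\|g\|^2\le4\omega^2\|w-y_t\|^2\le\frac{32\omega^2\Phi_t}\mu\le\frac{8\cdot16^J\mu^2\|x_0-x_*\|^2}{(1+\tau)^t}.$$
So the method stops after $O(\sqrt{\omega/\mu}\,\ell_\varepsilon)$ iterations. Multiplying by (9) proves (a).

**Choice of $\omega$.** For $\omega\ge\delta$, we have $\mathcal C(\omega)\ge n\sqrt\kappa\ge\mathcal C(\delta)/2$. For $\omega\in[\mu,\delta]$, the grid point $\omega'\in(\omega/2,\omega]$ satisfies $\mathcal C(\omega')\le\sqrt2\,\mathcal C(\omega)$, because the profile is nondecreasing. Some grid point therefore has $\mathcal C(\omega')\le2\sqrt2\,\mathcal C$. The grid has at most $J$ points, which proves (b). $\square$

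## D Convex analysis

*Proof of Corollary 2.* Add $\frac\mu2\|\cdot-x_0\|^2$ with $\mu=\varepsilon/R^2$ to every $f_i$, and call the new mean $\tilde f$. This leaves $\mathcal D$ unchanged. By Fact 1, it does not increase the profile. The minimizer of $\tilde f$ is within distance $R$ of $x_0$.

Apply Theorem 2(b) with accuracy parameter $R^2$, for which $\ell_{R^2}=O(J)$. The output satisfies $\|\nabla\tilde f(w)\|^2\le\mu^2R^2$. By Fact 4,
$$f(w)\le\tilde f(w)\le\min\tilde f+\frac\varepsilon2\le\min f+\varepsilon.\qquad\square$$

## E Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Write $v=x-y$, $g_i=\nabla f_i(x)-\nabla f_i(y)$ and $g=\frac1n\sum_ig_i$.

(a) Use $\delta_\omega\le\delta$ and take $\omega=\max\{\mu,\delta/\sqrt n\}$.

(b) The profile bound follows from $\langle g,v\rangle\le\frac\omega4\|v+g/\omega\|^2$. Then take $\omega=\mu$. For $L$-smooth convex $f_i$, Fact 2 and cocoercivity give $\mathcal D^2\le\frac1n\sum_i\|g_i\|^2\le L\langle g,v\rangle$.

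(c) By Fact 1, $\|v+g/\omega\|\ge\max\{\|v\|,\|g\|/\omega\}$, so $\delta_\omega\le\beta\omega+\rho$. For $\omega=\mu+\rho/(\sqrt n+\beta)$, we get $\mathcal C(\omega)\le2\sqrt n(\sqrt n+\beta)\sqrt{\omega/\mu}$. This implies the stated bound.

(d) Fact 2 and the expansion of $\|\sum_ig_i\|^2$ give
$$\mathcal D^2=(n-1)\|g\|^2-\frac1n\sum_{i\ne j}\langle g_i,g_j\rangle.$$
This proves (8). If $\rho=0$, then $\mathcal C(\mu)\le2n$.

In both examples, $\langle g_i,g_j\rangle\ge0$. For quadratics, the product of commuting positive semidefinite operators is positive semidefinite. For separable convex functions, each coordinate of each $g_i$ is zero or has the sign of the same coordinate of $v$. $\square$

*Proof of Proposition 2.*

(a) Let $f_0=f-\frac\mu2\|\cdot\|^2$, which is convex. For every $h\in\mathcal H$,
$$\langle\nabla\psi_i(x),h\rangle=\mathbb E_P\big[\phi'(x(a),b)(r_i(a)-1)h(a)\big]=\langle\nabla f_0(x),M_ih\rangle.$$
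Hence $\nabla\psi_i=M_i^*\nabla f_0$. By Fact 1,
$$\mathcal D(x,y)\le\beta\|\nabla f_0(x)-\nabla f_0(y)\|\le\beta\|\nabla f(x)-\nabla f(y)\|.$$
So $\delta_\omega\le\beta\omega$ by Proposition 1(c). Taking $\omega=\mu$ bounds $\mathcal C$.

(b) Let $\Sigma_i=\mathbb E_{P_i}[k(a,\cdot)\otimes k(a,\cdot)]$, and let $\hat\Sigma_i=\Sigma_i+E_i$ be its empirical version. Denote the means over clients by $\Sigma$, $\hat\Sigma$ and $\bar E$. As in (a), $\Sigma_i-\Sigma=M_i^*\Sigma$. Therefore
$$\hat\Sigma_i-\hat\Sigma=M_i^*\hat\Sigma-M_i^*\bar E+(E_i-\bar E).$$
By the triangle inequality and Facts 1 and 2, condition (8) holds with
$$\rho=\beta\|\bar E\|+\Big(\frac1n\sum_i\|E_i\|^2\Big)^{1/2}.$$

Each sample contributes an operator of Hilbert–Schmidt norm at most one. By independence, $\mathbb E\|E_i\|^2\le1/m$ and $\mathbb E\|\bar E\|^2\le1/(nm)$. Thus $\mathbb E\rho\le(\sqrt n+\beta)/\sqrt{nm}\le(\sqrt n+\beta)\mu$. The claim follows from $\mathcal C\le\mathcal C(\mu)\le n+\sqrt n(\beta+\rho/\mu)$. $\square$

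## F Proofs of Theorems 3 and 4

### F.1 A common construction

Following Woodworth and Srebro (2016), we place independent subproblems on orthogonal blocks. Let $A$ and $B$ be positive semidefinite operators of norm at most $L$ on a Hilbert space $\mathcal E$, and let $c\in\mathcal E$. For $x=(x^{(2)},\dots,x^{(n)})\in\mathcal E^{n-1}$, define
$$f_1(x)=\frac\mu2\|x\|^2+\sum_{i=2}^n\Big(\frac12\langle x^{(i)},Bx^{(i)}\rangle-\langle c,x^{(i)}\rangle\Big),$$
$$f_i(x)=\frac\mu2\|x\|^2+\frac12\langle x^{(i)},Ax^{(i)}\rangle\qquad(i\ge2).$$
Every block of $x_*$ equals $\xi:=(A+B+n\mu)^{-1}c$.

With $v=x-y$, Fact 2 gives
$$\mathcal D(x,y)^2\le\frac1n\sum_{i\ge2}\big(\|Av^{(i)}\|^2+\|Bv^{(i)}\|^2\big)\le\min\Big\{L\langle\nabla^2f\,v,v\rangle,\ \frac{2L^2}n\|v\|^2\Big\}.$$
So Assumption 1 holds with constant $L\sqrt{2/n}$, and Proposition 1(b) yields
$$\delta_\omega^2\le\min\{L\omega/4,\ 2L^2/n\}.\tag{11}$$
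If $A$ and $B$ commute, then all the Hessians commute, and Proposition 1(c,d) gives $\delta_\omega\le\sqrt n\,\omega$.

Consider block $i$ of a reply, when block $i$ of the query is $u$.

- Client 1 returns $(B+\mu)u-c$ or $(I+\gamma(B+\mu))^{-1}(u+\gamma c)$.
- Client $i$ returns $(A+\mu)u$ or a multiple of $(A+\sigma)^{-1}u$, where $\sigma=\mu+1/\gamma$.
- Every other client returns a multiple of $u$.

Suppose that at most $t$ calls to client $i$ always leave $\|x^{(i)}-\xi\|^2\ge e(t)\|\xi\|^2$. In a run with $N$ communications, at least half of the clients $i\ge2$ receive at most $t=\lfloor2N/(n-1)\rfloor$ calls. A successful run must therefore satisfy
$$e(t)\le2\varepsilon\qquad\text{for some integer }t\le4N/n.\tag{12}$$

Below we write $Q=L/(n\mu)$ and use $\operatorname{arccosh}(1+u)\le\sqrt{2u}$. Additive constants in bounds on $t$ are absorbed by taking $\varepsilon_0$ small.

### F.2 Proof of Theorem 3

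Suppose first that $\mathcal C_\Delta<6n$. Take $f_i(x)=\frac\mu2\|x-e_i\|^2$ on $\mathbb R^n$, whose profile is zero. Coordinate $i$ vanishes on $V$ until client $i$ is contacted. Hence $N(\varepsilon)\ge(1-\varepsilon)n\ge\mathcal C_\Delta/12$.

Now suppose that $\mathcal C_\Delta\ge6n$, and set
$$L=\frac{\mu\,\mathcal C_\Delta^2}{32n},\qquad\omega_0=\frac{8L}n.$$
Then $Q\ge1$ and $\omega_0\ge\mu$.

For $\mu\le\omega\le\omega_0$, we have $n\sqrt{\omega/\mu}\le\mathcal C_\Delta/2$. The definition of $\mathcal C_\Delta$ then forces
$$\Delta(\omega)^2\ge\frac{\mathcal C_\Delta^2\,\mu\omega}{4n}=8L\omega.$$
For $\omega\ge\omega_0$, monotonicity gives $\Delta(\omega)^2\ge8L\omega_0\ge2L^2/n$. By (11), the construction has $\delta_\omega\le\Delta(\omega)$ for all $\omega\ge\mu$.

We use the chain of Nesterov (2018), split as in Arjevani and Shamir (2015). Take $\mathcal E=\ell_2$, $c=e_1$, and
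$$\langle u,Au\rangle=\frac L2\sum_{k\text{ odd}}(u_k-u_{k+1})^2,\qquad\langle u,Bu\rangle=\frac L2\Big(u_1^2+\sum_{k\text{ even}}(u_k-u_{k+1})^2\Big).$$
Then $\xi_k=2q^k/L$, where
$$\log(1/q)=\operatorname{arccosh}(1+1/Q)\le\sqrt{2/Q}.$$

The span of $e_1,\dots,e_{2t+1}$ contains $c$ and is invariant under $B$ and its resolvents. One call to client $i$ maps it into the span of $e_1,\dots,e_{2t+3}$. So we may take $e(t)=q^{4t+2}$. By (12),
$$N=\Omega\big(n\sqrt Q\log(1/\varepsilon)\big)=\Omega\big(\mathcal C_\Delta\log(1/\varepsilon)\big).\qquad\square$$

### F.3 Proof of Theorem 4

Take $L=\delta\sqrt{n/2}$. Then Assumption 1 holds and $Q=\kappa/\sqrt{2n}$. In each part, $A$ and $B$ commute.

**(a)** Take $\mathcal E=\ell_2$, $B=0$, $A=\frac L4\operatorname{tridiag}(-1,2,-1)$ and $c=e_1$. Then $\xi_k$ is proportional to $q^k$, where
$$\log(1/q)=\operatorname{arccosh}(1+2/Q)\le2/\sqrt Q.$$
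After $t$ gradient calls to client $i$, block $i$ is supported on the first $t+1$ coordinates. So we may take $e(t)=q^{2t+2}$. By (12), $N=\Omega(n\sqrt Q\log(1/\varepsilon))$, which is the claim.

**(b)** We use a Bernstein–Walsh argument. Put
$$\nu=Q^{1/(2s+2)}\ge2,\qquad q=\frac{\nu-1}{\nu+1},\qquad b_l=n\mu\,\nu^{2l+1}\quad(0\le l\le s).$$
Let $\mathcal E$ be the direct sum of $s+1$ copies of $L^2$ of the circle, with normalized measure. On copy $l$, let $B=(b_l-n\mu)I$, let $A$ be multiplication by
$$a(\varphi)=b_l\,\frac{1+q\cos\varphi}{1-q\cos\varphi}\in[b_l/\nu,\ b_l\nu],$$
and let $c=a+b_l$. Then $\xi=1$ on every copy.

Fix a client that receives at most $t$ calls. The $s+1$ intervals $(b_l/\nu,b_l\nu)$ are disjoint, so one of them contains none of this client's values $\sigma$. Work on the corresponding copy, and write $b=b_l$.

By induction on the calls, the output on this copy has the form $c\,P(a)/\Pi(a)$. Here $P$ is a polynomial of degree at most $t$, and $\Pi$ is a product of at most $t$ factors $a+\sigma$. The error is
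$$r(a)=1-\frac{(a+b)P(a)}{\Pi(a)}.$$
It satisfies $r(-b)=1$. It has at most $t+1$ poles counted with multiplicity, each at some $-\sigma$ or at infinity.

Substitute $a=b\frac{1+q\zeta}{1-q\zeta}$ with $\zeta=(z+1/z)/2$. This maps the unit disc conformally onto the complement of $[b/\nu,b\nu]$ in the Riemann sphere, and it sends $z=0$ to $a=-b$. The poles correspond to
$$\zeta=\frac1q\qquad\text{or}\qquad\zeta=\frac1q\cdot\frac{\sigma+b}{\sigma-b}.$$
By the choice of $l$, they satisfy $1<|\zeta|\le q^{-2}$. Their preimages $z_k$ in the disc are therefore real, and
$$\log\frac1{|z_k|}\le\operatorname{arccosh}(q^{-2})\le\frac{\sqrt{8\nu}}{\nu-1}\le\sqrt{32/\nu}.$$

The function $r\cdot\prod_k\frac{z-z_k}{1-z_kz}$ is holomorphic on the closed disc and has modulus $|r|$ on the circle. The mean value property gives $\|r\|_{L^2}\ge\prod_k|z_k|$. So we may take
$$e(t)=\frac1{s+1}\exp\big(-2(t+1)\sqrt{32/\nu}\big).$$
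Since $2(s+1)\varepsilon\le\sqrt\varepsilon$, condition (12) gives $N=\Omega(n\sqrt\nu\log(1/\varepsilon))$.

**(c)** We use the fact that ADI-type iterates for a Lyapunov equation have low rank, as in Penzl (2000). Put
$$\alpha=\frac{4\pi^2}{\log(1/\varepsilon)}\le2\pi,\qquad d=\Big\lfloor\frac{\log Q}\alpha\Big\rfloor+1,\qquad a_k=n\mu\,e^{\alpha(k-1)}\le L\quad(1\le k\le d).$$
Let $\mathcal E=\mathbb R^{d\times d}$ with the Frobenius norm. With $D=\operatorname{diag}(a_k-n\mu/2)$ and $u=(\sqrt{a_k})_k$, take $AX=DX$, $BX=XD$ and $c=2uu^\top$. Then
$$\xi_{kl}=\frac{2\sqrt{a_ka_l}}{a_k+a_l}=\operatorname{sech}\frac{\alpha(k-l)}2.$$

Client 1 only multiplies on the right and adds matrices whose columns are multiples of $u$. By induction, after $t$ calls to client $i$, all columns of block $i$ lie in
$$\{P(D)\Pi(D)^{-1}u:\deg P\le t\},$$
where $\Pi$ is as in (b). Block $i$ thus has rank at most $t+1$. By the Eckart–Young theorem, we may take
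$$e(t)=\frac{d-t-1}d\Big(\frac{\lambda_{\min}(\xi)}{\lambda_{\max}(\xi)}\Big)^2.$$

The matrix $\xi$ is Toeplitz, so its eigenvalues lie in the range of its symbol. By Poisson summation, the symbol is
$$\sum_{k\in\mathbb Z}\operatorname{sech}\Big(\frac{\alpha k}2\Big)e^{\mathrm ik\varphi}=\frac{2\pi}\alpha\sum_{k\in\mathbb Z}\operatorname{sech}\frac{\pi(\varphi+2\pi k)}\alpha,\qquad|\varphi|\le\pi.$$
The left side is at most $1+2\pi/\alpha$, by comparison with an integral. The term $k=0$ on the right is at least $\frac{2\pi}\alpha e^{-\pi^2/\alpha}$. Hence $\lambda_{\min}(\xi)/\lambda_{\max}(\xi)\ge\frac12e^{-\pi^2/\alpha}$.

If $t+1\le d/2$, it follows that $e(t)\ge\sqrt\varepsilon/8>2\varepsilon$. So (12) forces $t>d/2-1$, and therefore $N=\Omega(n\log Q\log(1/\varepsilon))$. $\square$
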